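\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}

\title{Limits of Global Collaborative Manipulation Without a Common Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that must bring a shared rigid body, released at rest with arbitrary attitude, close to a goal pose in bounded time and keep it there. The agents exchange no messages, and each samples the body's state with its own arbitrarily small error. If their measurements were identical, they could do this under any disturbance that the team can overpower. We show that with private measurements, such a team has a deterministic solution if and only if some single agent can apply a wrench that the disturbance cannot. Thus $N$ equal agents tolerate no more disturbance than one, whatever memory or switching logic they use. The impossibility also holds with unlimited actuators and no disturbance, if one agent at a time may drop out.

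We then determine the effect of private randomization. Suppose the agents are equal, the inertia is proportional to $N$, and the disturbance may react to the commands and use a fraction $\rho<1$ of the team's capacity. When the sampling period and measurement error are a suitable inverse polynomial in $N$, the optimal worst-case expected settling time is $\exp(N\I(\rho)+O(\ln N))$, where $\I$ is the large-deviation rate of a fair coin.
\end{abstract}

\section{Introduction}
Robots carry a load together because their forces add. When the load must be turned, however, they also have to agree on which way to turn it. Near a half-turn both ways are equally good, and robots that choose differently will pull against each other.

Culbertson, Slotine and Schwager \cite{css} designed a decentralized adaptive controller for a team that shares one signal, a common measurement of the payload's state. Their convergence theorem is stated for almost all initial conditions, in keeping with the topological obstruction to continuous global stabilization \cite{bb}. For a single controller, hybrid feedback removes this obstruction robustly \cite{mst,wt}, so one might expect the same improvement for teams. One might also expect an approximately common measurement to be as good as an exact one. Indeed, \cite{css} suggests obtaining it by consensus or, when only attitude is controlled, from the agents' own sensors.

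In this paper, we show that these two expectations conflict. We ask only that a body released at rest settle near a goal within a time that is bounded over all initial attitudes. With identical measurements, $N$ equal agents can do this under any disturbance below $N$ times the capacity of one agent. If the measurements may differ by any positive amount, and no messages are sent, the threshold for deterministic agents is exactly the capacity of one agent. For example, if every actuator may err by one percent of its range, then 99 equal agents can solve the task with fine enough sensing, and 100 cannot.

Private coin flips restore a finite expected settling time. Against a disturbance that reacts to the commands and uses a fixed fraction of the team's capacity, this time is exponential in $N$, and we find the exponent for equal agents. All of our lower bounds allow the agents distinct identities, a common clock, unlimited memory and exact knowledge of the payload. They therefore apply to adaptive and hybrid designs alike.

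\section{Prior Work}
Bhat and Bernstein \cite{bb} proved that continuous feedback cannot make an attitude globally asymptotically stable. Memoryless discontinuous feedback cannot do so robustly \cite{mt}. Memory avoids both results, through hysteresis on a quaternion sign \cite{mst} or an auxiliary variable with jumps \cite{wt}, and one logic bit suffices on any compact connected manifold \cite{ms}. Hybrid designs have also been developed for networks of separate bodies \cite{lin}. In these works, each body has one controller. We obtain an obstruction that survives arbitrary memory when several controllers act on the same body.

Manipulation without messages has a long history. Donald, Jennings and Rus \cite{djr} study how task mechanics can replace communication, and Wang and Schwager \cite{ws} let a leader direct a team through the payload's motion. The signaling step in Theorem~\ref{thm:threshold} uses this idea, and Theorem~\ref{thm:det} shows when every such scheme fails. In \cite{vmd}, each agent computes the object's quaternion from its own sensors, whose errors are not modeled. Deadlock under particular behavioral rules has been studied for ants \cite{ants}.

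Our methods are closest to those of distributed computing. Lamport \cite{lamport} uses continuity to rule out bounded-time decisions. The idea of linking executions by changing one agent at a time comes from impossibility proofs for consensus \cite{flp}, especially under faults that move between agents \cite{sw}. The fundamental group appears there in the study of loop agreement \cite{hr}. We apply these ideas to the motion of a rigid body.

Our randomized controller follows Ben-Or \cite{benor}, who has agents flip coins until a large majority forms. Lewko and Lewko \cite{ll} use concentration of measure to prove an exponential lower bound for asynchronous message passing against an adversary that resets processors. Our model is different, and our argument gives the exact exponent. We know of no earlier result of either kind for manipulation teams.

\section{Problem Statement}
We use the rigid-body model of \cite{css}, written in the body frame. The state is $z=(x,R,\nu)\in\X=\R^3\times SO(3)\times\R^6$, where $x$ is the position of a body-fixed point $P$, $R$ is the attitude, and $\nu=(v,\omega)$ is the twist. It obeys
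\begin{equation}
\dot x=Rv,\qquad \dot R=R\omega^\times,\qquad H\dot\nu+C(\nu)=\tau. \label{eq:dyn}
\end{equation}
The inertia matrix $H$ is constant, symmetric and positive definite. Writing $H\nu=(a,b)$, the Coriolis term is $C(\nu)=(\omega\times a,\ \omega\times b+v\times a)$, so that
\begin{equation}
\nu^TC(\nu)=0,\qquad |C(\nu)|\le2\|H\||\nu|^2. \label{eq:C}
\end{equation}
The first identity bounds the kinetic energy in terms of $\int|\tau|$. Hence solutions exist for all time, and depend continuously on the time, the initial state, and $\tau$ in $L^1$.

Agent $i$ commands a wrench $w_i\in\W_i$, expressed about $P$, so its grasp matrix is absorbed into $\W_i$. Unless stated otherwise, the net wrench is
\begin{equation}
\tau=\textstyle\sum_{i=1}^N w_i+d(t),\qquad d(t)\in\D, \label{eq:net}
\end{equation}
where $d$ is a measurable disturbance. The sets $\W_i,\D\subset\R^6$ are nonempty, compact, convex and symmetric about the origin. We say the team \emph{overpowers} the disturbance if $\D$ lies in the interior of $\W_1+\dots+\W_N$.

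Let $\angle R\in[0,\pi]$ be the rotation angle of $R$, and define
\[
\dist(z,z')=\max\{|x-x'|,\ \angle(R^TR'),\ |\nu-\nu'|\}.
\]
At each time $t_k=kh$, agent $i$ receives a measurement $y_{i,k}\in\X$ with $\dist(y_{i,k},z(t_k))\le\delta$. It then holds the command
\begin{equation}
w_{i,k}=f_{i,k}(y_{i,0},\dots,y_{i,k}) \label{eq:law}
\end{equation}
until $t_{k+1}$. The maps $f_{i,k}$, which we call \emph{deterministic laws}, are arbitrary and may depend on all of the problem data. The measurements are \emph{common} if $y_{i,k}$ is required to be the same for all $i$. Otherwise, and by default, they are \emph{private}.

An \emph{execution} is any closed-loop evolution allowed by these rules that starts at $x=0$, $\nu=0$, with arbitrary attitude. The goal is $z_*=(0,\mathbf I,0)$. For $\varepsilon\in(0,1)$, the \emph{settling time} of an execution is
\[
T_\varepsilon=\inf\{T\ge0:\dist(z(t),z_*)\le\varepsilon\text{ for all }t\ge T\}.
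\]

\begin{problem}\label{pb}
For every $\varepsilon\in(0,1)$, find $h,\delta>0$, $T<\infty$, and deterministic laws such that $T_\varepsilon\le T$ in every execution.
\end{problem}

Problem~\ref{pb} is a weak form of robust global stabilization. The initial states form a compact set, a residual error is allowed, and the designer may ask for arbitrarily good sensors.

\section{Preliminaries}
\subsection{Loops and Quaternions}
Consider the loop of initial states
\[
\gamma_*(u)=(0,\exp(2\pi u\,e_3^\times),0),\qquad u\in[0,1].
\]
A full turn is not contractible in $SO(3)$, so $\gamma_*$ is not contractible in $\X$. For any $R_d\in SO(3)$, the set of states with $\angle(R_d^TR)<\pi$ is contractible. We thus have the following fact.

\smallskip
\noindent\textbf{(F)} Every loop freely homotopic to $\gamma_*$ contains a state with $\angle(R_d^TR)=\pi$.
\smallskip

Each attitude has two unit quaternions $\pm p$, where $p=(p_0,p_v)$ and $p_v=(p_1,p_2,p_3)$. Its angle is $2\arccos|p_0|$. Attitudes within an angle $\delta$ of each other have quaternions within $\delta/2$, up to sign. Along a trajectory, a continuous choice of $p$ satisfies
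\begin{equation}
\dot p_0=-\tfrac12p_v^T\omega,\qquad|\dot p|=\tfrac12|\omega|. \label{eq:quat}
\end{equation}

\subsection{Wrench Sets and the Rate Function}
We write $\psi_i(s)=\max_{w\in\W_i}s^Tw$, and define $\psi_\D$ in the same way. The team overpowers the disturbance exactly when, for some $\mu>0$,
\begin{equation}
\textstyle\sum_{i}\psi_i(s)-\psi_\D(s)\ge\mu|s|\quad\text{for all }s\in\R^6. \label{eq:margin}
\end{equation}
Throughout, $\W$ denotes a fixed compact, convex, symmetric set with nonempty interior, and $H_0$ a fixed inertia matrix. We call the agents \emph{equal} if $\W_i=\W$ for all $i$.

For $0\le\rho<1$, let
\[
\I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).
\]
This function satisfies $\rho^2/2\le\I(\rho)\le\rho^2$. With $\theta=\artanh\rho$, we also have $\I'(\rho)=\theta$ and $\I(\rho)=\rho\theta-\ln\cosh\theta$.

\section{Deterministic Teams}
Suppose two agents run the same hysteresis controller on a body at rest near a half-turn. If a small sensing error leads them to opposite quaternion signs, their torques can cancel, and then neither sees a reason to switch. We will show that once faults can hide one agent's decision, no other logic removes this difficulty.

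\subsection{Faults That Mask One Agent}
It is useful to allow more general faults than \eqref{eq:net}. A \emph{fault model} specifies, for each command vector $w=(w_1,\dots,w_N)$, the net wrench signals in $L^1([0,h];\R^6)$ that may result during a sampling period.

\begin{definition}[Masking]
A fault model \emph{masks one agent} if these signals include a compact, path-connected set $\A(w)$, and $\A(w)\cap\A(w')\neq\emptyset$ whenever $w$ and $w'$ differ for at most one agent.
\end{definition}

The disturbance model \eqref{eq:net} masks one agent if $\W_i\subseteq\D$ for every $i$. To see this, let $\A(w)$ be the constant signals with values in $\sum_iw_i+\D$. If $w$ and $w'$ differ only for agent $j$, then $\pm(w_j-w_j')/2\in\W_j\subseteq\D$. The midpoint of the two commanded sums therefore lies in both sets.

Our second example is an intermittent version of the agent failures considered in \cite{css}, and it needs neither a disturbance nor actuator limits. In each period, one agent may drop out for part or all of that period:
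\[
\A(w)=\big\{\textstyle\sum_iw_i-\mathbf 1_{[0,a]}\,w_j:\ 1\le j\le N,\ 0\le a\le h\big\}.
\]
This set is a union of $N$ arcs that meet at $a=0$. Taking $a=h$ removes all dependence on $w_j$, so this model also masks one agent.

\subsection{An Obstruction for Arbitrary Laws}
Since the laws may be discontinuous, we cannot follow $\gamma_*$ along a closed-loop flow. Instead, we use the sensing errors to ensure that the agents change their decisions one at a time along the loop. We then use the faults to close the gap that each change creates.

\begin{theorem}\label{thm:det}
Let $h,\delta>0$, let the measurements be private, and suppose the fault model masks one agent. The following hold for any deterministic laws.
\begin{enumerate}
\item[(i)] For every $T\ge0$ and $R_d\in SO(3)$, some execution has $\angle(R_d^TR(T))=\pi$.
\item[(ii)] Let $\mathcal O\subset\X$ be open, and suppose that no execution has $\angle R=\pi$ at or after a visit to $\mathcal O$. Then some execution never visits $\mathcal O$.
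\end{enumerate}
\end{theorem}

\begin{proof}
Fix a set $\mathcal Y\subset\X$ that comes within $\delta/2$ of every state and has finitely many points in each bounded set. We use only executions whose measurements lie in $\mathcal Y$ and whose net wrenches lie in the sets $\A(w)$. Let $\eta=(\eta_1,\dots,\eta_N)$ list the agents' measurement histories. At a given stage, call $(z,\eta)$ \emph{reachable} if such an execution has state $z$ and histories $\eta$.

A \emph{chain} is a finite, cyclically ordered list of pairs $(\gamma_m,\eta^m)$, where each $\gamma_m:[0,1]\to\X$ is a continuous path, such that
\begin{enumerate}
\item[(a)] $(\gamma_m(u),\eta^m)$ is reachable for every $u$;
\item[(b)] $\eta^m$ and $\eta^{m+1}$ differ for at most one agent;
\item[(c)] $\gamma_m(1)=\gamma_{m+1}(0)$, and the concatenated loop is freely homotopic to $\gamma_*$.
\end{enumerate}
Before the first measurement, $\gamma_*$ with empty histories is a chain. We show that a chain can be carried through each measurement and each period of motion.

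\emph{Measurement.} Subdivide the paths until each has diameter at most $\delta/2$. Choose $y^m\in\mathcal Y$ within $\delta$ of every point of $\gamma_m$, and append it to all $N$ histories in $\eta^m$.

At the junction $z=\gamma_m(1)=\gamma_{m+1}(0)$, both $y^m$ and $y^{m+1}$ are valid measurements. Insert $N$ constant paths at $z$. The $l$th of these carries the old histories $\eta^m$, with $y^{m+1}$ appended for agents $1,\dots,l$ and $y^m$ appended for the rest. Each such pair is reachable, and differs from its predecessor for at most one agent. The last one carries $\eta^m$ followed by $y^{m+1}$, while its successor carries $\eta^{m+1}$ followed by $y^{m+1}$. These also differ for at most one agent, by (b). The loop has only been reparameterized, so we again have a chain.

\emph{Motion.} Relabel this chain as $(\gamma_m,\eta^m)$, and let $w^m$ be the command vector that \eqref{eq:law} assigns to $\eta^m$. By (b), $w^m$ and $w^{m+1}$ differ for at most one agent, so we may choose
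\[
\tau^m\in\A(w^m)\cap\A(w^{m+1}).
\]
Join $\tau^{m-1}$ to $\tau^m$ by a path $u\mapsto\tau^m_u$ in $\A(w^m)$. For $t\in[0,h]$, let $\gamma_m^t(u)$ be the state reached after time $t$ from $\gamma_m(u)$ under the net wrench $\tau_u^m$.

This state is reachable with histories $\eta^m$, and it is continuous in $(t,u)$. Further, $\gamma_m^t(1)=\gamma_{m+1}^t(0)$, because both arise from the same state under the same wrench $\tau^m$. The concatenated paths thus form a homotopy of loops, and $(\gamma_m^t,\eta^m)$ is a chain for every $t\in[0,h]$.

By induction there is a chain at time $T$, and (F) gives (i).

For (ii), take for each integer $n$ an execution of the above kind with $\angle R(nh)=\pi$. It avoids $\mathcal O$ on $[0,nh]$. Pass to a subsequence whose initial states converge. Only finitely many measurement vectors can then occur at $t_0$, so we may assume that the measurements, and hence the commands $w$, are the same throughout the subsequence. Since $\A(w)$ is compact, we may also assume that the net wrenches on the first period converge. The states at $t_1$ then converge, and we can repeat the argument.

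A diagonal subsequence converges on every period. The limit is an execution, since the measurement constraint is closed. It avoids $\mathcal O$, since $\mathcal O$ is open.
\end{proof}

By (i), the worst-case error from any reference attitude trajectory equals $\pi$ at every instant. By (ii), if the team reliably holds the body once it is near the goal, then there is a single execution in which it never gets there.

Even when there are no faults at all, Theorem~\ref{thm:det} rules out a settling time that is uniform in the team size.

\begin{corollary}\label{cor:ideal}
Let $H=NH_0$, $\W_i\subseteq\W$ and $d=0$. For all $h,\delta,T>0$ there is an $N_0$ such that, for $N\ge N_0$, any deterministic laws with private measurements have an execution with $\angle R(T)\ge\pi-\delta/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:det}(i) with $\D=\W$ and accuracy $\delta/2$. Keep the initial state, measurements and commands of the resulting execution, and delete the disturbance. After dividing the last equation of \eqref{eq:dyn} by $N$, the old and new trajectories solve one fixed system. Their inputs lie in $2\W$ and differ by $O(1/N)$. On $[0,T]$ they stay in a compact set that is independent of $N$ and of the laws. By Gr\"onwall's inequality, they stay within $\delta/2$ of each other for large $N$. The old measurements are then valid for the new trajectory.
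\end{proof}

\subsection{A Composite-Error Controller}
To see that the obstruction is tight, we use a quaternion composite error, as in \cite{ls}. Agent $i$ represents its measured attitude by a unit quaternion $\hat p_i$. At designated sampling times it \emph{selects} the sign of $\hat p_i$. At all other sampling times it \emph{continues}, taking the sign that puts $\hat p_i$ nearer to its previous value, as in the path lifting of \cite{lift}. From its measurement $(\hat x_i,\hat R_i,\hat\nu_i)$ it computes
\begin{equation}
\hat s_i=\hat\nu_i+\lambda\begin{bmatrix}\hat R_i^T\hat x_i\\ \hat p_{i,v}\end{bmatrix},\qquad
w_i\in\arg\min_{w\in\W_i}\hat s_i^Tw, \label{eq:ctrl}
\end{equation}
choosing the minimizer of least norm.

Let $\mu$ satisfy \eqref{eq:margin}, and put $B=\sum_i\max_{w\in\W_i}|w|$. We take
\begin{equation}
\begin{gathered}
\Lambda\ge\max\{100,\ 1/\varepsilon,\ B/\mu,\ \|H\|/\mu,\ \mu\|H^{-1}\|\},\\
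\lambda=\Lambda^{-4},\qquad h,\delta\le\Lambda^{-11}.
\end{gathered}\label{eq:gains}
\end{equation}
Let $p(t)$ be a continuous quaternion for the true attitude. Agent $i$ \emph{agrees with $p$} at $t_k$ if $\hat p_i^Tp(t_k)>0$. A set $G$ of agents is \emph{decisive} if, for all $s$,
\begin{equation}
\textstyle\sum_{i\in G}\psi_i(s)-\sum_{i\notin G}\psi_i(s)-\psi_\D(s)\ge\mu|s|. \label{eq:decisive}
\end{equation}
The next lemma, proved in the Appendix, says that a decisive set controls the body regardless of any earlier disagreement.

\begin{lemma}\label{lem:ctrl}
Assume \eqref{eq:margin} and \eqref{eq:gains}. Let all agents use \eqref{eq:ctrl}, with arbitrary selections, from a sampling time $t_a$ at which $|x|\le1$ and $|\nu|\le\lambda$.
\begin{enumerate}
\item[(i)] An agent that agrees with $p$ keeps doing so for as long as it continues.
\item[(ii)] Let $t_b\ge t_a$ be a sampling time with $p_0(t_b)\ge-0.9$. Suppose all agents of a decisive set agree with $p$ at every sampling time in $[t_b,t_c)$. Then $\dist(z(t),z_*)\le\varepsilon$ and $p_0(t)>0$ for $t_b+\Lambda^6\le t\le t_c$.
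\end{enumerate}
\end{lemma}

\subsection{The Exact Threshold}
It remains for the agents to select the same sign. Two bits are enough for this, and they can be sent through the body whenever the disturbance cannot mask some agent.

\begin{theorem}\label{thm:threshold}
Suppose the team overpowers the disturbance in \eqref{eq:net}. With common measurements, Problem~\ref{pb} is solvable. With private measurements, it is solvable if and only if $\W_j\not\subseteq\D$ for some agent $j$.
\end{theorem}

\begin{proof}
If $\W_j\subseteq\D$ for all $j$, then Theorem~\ref{thm:det}(i) rules out a solution with private measurements.

For the other claims, impose \eqref{eq:gains}. Suppose that at a sampling time $t_b$ we have $|x|\le1$ and $|\nu|\le\lambda$, and that all agents know the same index $\kappa\in\{0,1,2,3\}$, with $|p_\kappa(t_b)|\ge0.45$. Each agent selects the sign that makes $\hat p_{i,\kappa}>0$, continues from then on, and applies \eqref{eq:ctrl}. All agents then agree with the choice of $p$ for which $p_\kappa(t_b)>0$. This choice has $p_0(t_b)\ge-\sqrt{1-0.45^2}>-0.9$. The whole team is decisive, so Lemma~\ref{lem:ctrl} gives $T_\varepsilon\le t_b+\Lambda^6$.

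With common measurements, take $t_b=0$, and let $\kappa$ be the first index at which the measured quaternion has its largest absolute value. That value is at least $1/2$.

With private measurements, let agent $j$ choose $\kappa$ in this way from $y_{j,0}$. Since $\W_j\not\subseteq\D$, there are $w^*\in\W_j$ and a unit vector $\ell$ with
\[
g=\ell^Tw^*-\psi_\D(\ell)>0.
\]
The body starts at rest and $|\tau|\le2B$. Hence there is an $S>0$ such that, on $[0,4S]$, every execution satisfies $|x|\le1$, $|\nu|\le\lambda$, $|C(\nu)|\le g/2$ and $|p(t)-p(0)|\le0.01$. In addition to \eqref{eq:gains}, require $h\le S$ and $\delta<gS/(4\|H\|)$.

Use two consecutive time slots whose length is a multiple of $h$ in $[S,2S]$. In each slot, agent $j$ applies $\pm w^*$ to encode one bit of $\kappa$, and the other agents apply zero. By \eqref{eq:dyn}, the change in $\ell^TH\nu$ over a slot has the transmitted sign and has magnitude at least $gS/2$. Each agent measures this change with error at most $2\|H\|\delta<gS/2$. All agents therefore decode $\kappa$, and the end of the second slot serves as $t_b$.
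\end{proof}

For equal agents and $\D=a\W$, Problem~\ref{pb} is thus solvable exactly when $a<N$ if the measurements are common, and exactly when $a<1$ if they are private. (For $a\ge N$, the disturbance can cancel every command.) A dropout is a disturbance with $a=1$, so common measurements also overcome dropouts for $N\ge2$ equal agents.

If each actuator may err by a fraction $\rho$ of its range, then $\D=\rho\sum_i\W_i$. Equal agents with private measurements then fail exactly when $N\ge1/\rho$. Different grasp points give different sets $\W_i$, but if $\W_i\subseteq L\W_j$ for all $i,j$, the team still fails once $N\ge L/\rho$.

\section{Randomized Teams}
We now let each $f_{i,k}$ be a measurable function of the measurements and of a private random seed $\xi_i$. The seeds are independent. An \emph{environment} chooses the initial attitude. At each $t_k$, it chooses the measurements from the past of the execution, and then chooses $d$ on $[t_k,t_{k+1})$ after seeing the commands. It knows the laws and may randomize, but it does not see the seeds. We define
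\[
T^*=\inf_{\text{laws}}\ \sup_{\text{environments}}\ \E\,T_\varepsilon .
\]

\subsection{An Exponential Lower Bound}
Along a prescribed trajectory of the body, agents with independent sensing errors act independently, so their total command is concentrated. The disturbance can then cancel the fluctuations and hold the body on that trajectory. To obtain the sharp exponent, we center the total at a suitable fraction of its mean. The following variant of Hoeffding's bound \cite{hoeffding} is proved in the Appendix.

\begin{lemma}\label{lem:conc}
Let $0<\rho<1$ and $\theta=\artanh\rho$. If $X_1,\dots,X_N\in\W$ are independent, then
\[
\Pr\Big[\textstyle\sum_i\big(X_i-\frac\rho\theta\E X_i\big)\notin\rho N\W\Big]\le\beta_N,
\]
where $\beta_N=e\,(3+2N\rho\theta)^6\,e^{-N\I(\rho)}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $h,\delta>0$ and $0<\rho<1$. Suppose $\W_i\subseteq\W$ for all $i$, and $\D\supseteq\rho N\W$. For any randomized laws with private measurements and any integer $K\ge1$, some environment achieves
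\[
\Pr[\angle R(Kh)=\pi]\ge1-K\beta_N .
\]
Its measurement errors are independent and uniformly distributed. Consequently,
\[
T^*\ge\frac h2\Big\lfloor\frac1{2\beta_N}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Regard $\X$ as the direct product of the groups $\R^3$, $SO(3)$ and $\R^6$. Its identity is $z_*$, and $\dist$ is left invariant. Let the errors $n_{i,k}$ be independent and Haar-uniform on the $\delta$-ball about $z_*$, and let $y_{i,k}=z(t_k)n_{i,k}$. Since translation is continuous in $L^1$, the distribution of $zn_{i,k}$ is continuous in $z$ in total variation.

For each initial state $z_0$, we define a deterministic trajectory $\bar z$ with $\bar z(0)=z_0$. Given $\bar z$ up to $t_k$, put
\begin{align*}
\bar w_{i,k}&=f_{i,k}\big(\xi_i,\bar z(t_0)n_{i,0},\dots,\bar z(t_k)n_{i,k}\big),\\
\bar\tau_k&=\textstyle\frac\rho\theta\sum_i\E\,\bar w_{i,k}.
\end{align*}
Extend $\bar z$ to $t_{k+1}$ by solving \eqref{eq:dyn} with $\tau=\bar\tau_k$.

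The laws are bounded and measurable, so continuity in total variation makes $\bar\tau_k$ a continuous function of $\bar z(t_0),\dots,\bar z(t_k)$. By induction, $\bar z(t)$ is continuous in $(t,z_0)$. Letting $z_0$ run along $\gamma_*$ gives a homotopy of loops. By (F), some $z_0$ yields $\angle\bar R(Kh)=\pi$. The environment starts at this $z_0$.

On the $k$th period, the environment applies $d=\bar\tau_k-\sum_iw_{i,k}$ if this lies in $\D$, and $d=0$ otherwise. Since $\bar z$ is deterministic, the vectors $\bar w_{1,k},\dots,\bar w_{N,k}$ are independent for each $k$. By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-K\beta_N$ we have
\[
\bar\tau_k-\textstyle\sum_i\bar w_{i,k}\in\D\quad\text{for all }k<K.
\]
On this event, suppose $z=\bar z$ up to $t_k$, where $k<K$. Then $w_{i,k}=\bar w_{i,k}$ for all $i$, the net wrench is $\bar\tau_k$, and $z=\bar z$ up to $t_{k+1}$. By induction, $\angle R(Kh)=\pi$, and so $T_\varepsilon\ge Kh$.

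For the last claim, take $K=\lfloor1/(2\beta_N)\rfloor$. If this is zero, there is nothing to prove.
\end{proof}

\subsection{A Controller with the Same Exponent}
Let every agent apply \eqref{eq:ctrl} from time zero, with $\W$ in place of $\W_i$. Divide time into epochs whose length is a multiple of $h$ in $[\Lambda^6,2\Lambda^6]$. At the start of an epoch, an agent that measures an angle of at most $\pi/2$ selects $\hat p_{i,0}>0$. Any other agent selects its sign by a fresh fair coin. Within an epoch, all agents continue.

\begin{theorem}\label{thm:upper}
Let $H=NH_0$, $\W_i\supseteq\W$ for all $i$, and $\D\subseteq\rho N\W$, where $0<\rho<\rho'<1$. There is a constant $c$, depending only on $H_0$, $\W$ and $\varepsilon$, with the following property. If $\Lambda=c/(\rho'-\rho)$, $\lambda=\Lambda^{-4}$ and $h,\delta\le\Lambda^{-11}$, then in every environment the controller above satisfies
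\[
\E\,T_\varepsilon\le2\Lambda^6(N+1)^2e^{N\I(\rho')}.
\]
\end{theorem}

\begin{proof}
We may assume $\W_i=\W$. Let $\W$ contain the centered ball of radius $r>0$, and put $\mu=(\rho'-\rho)Nr$. Then \eqref{eq:margin} holds, and every set of at least $m=\lceil(1+\rho')N/2\rceil$ agents is decisive. Since $B$, $H$ and $\mu$ are all proportional to $N$, a suitable $c$ gives \eqref{eq:gains}.

At the start of an epoch, condition on the past and on the current measurements, and choose $p$ with $p_0\ge0$. An agent that does not flip a coin has $\hat p_{i,0}\ge\cos(\pi/4)$, so it agrees with $p$. The other agents agree independently, each with probability $1/2$. Call the epoch successful if at least $m$ agents agree. Its conditional probability of success is at least
\[
Q=\Pr[\mathrm{Bin}(N,\tfrac12)\ge m].
\]

By Lemma~\ref{lem:ctrl}, a successful epoch ends with $\dist(z,z_*)\le\varepsilon$ and $p_0>0$. Every agent then measures an angle below $\pi/2$, and its next selection agrees with the same $p$. The decisive set thus agrees with $p$ for one more epoch, and Lemma~\ref{lem:ctrl} applies with a later $t_c$. By induction, the body stays within $\varepsilon$ of the goal from then on. Hence $\E\,T_\varepsilon\le2\Lambda^6/Q$.

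It remains to show that $Q\ge(N+1)^{-2}e^{-N\I(\rho')}$. If $m-1<N/2$, then $Q\ge1/2$, which suffices. Otherwise, $u=2(m-1)/N-1$ lies in $[0,\rho')$. The standard bound $2^{-N}\binom Nl\ge e^{-N\I(2l/N-1)}/(N+1)$ \cite[Ch.~11]{ct} then gives
\[
Q\ge2^{-N}\binom Nm\ge\frac{2^{-N}}N\binom N{m-1}\ge\frac{e^{-N\I(u)}}{N(N+1)}.
\]
Since $\I(u)\le\I(\rho')$, the claim follows.
\end{proof}

For fixed $\rho$ and $\rho'$, neither this controller nor its sensing requirements depend on $N$. Letting $\rho'$ approach $\rho$ closes the gap between the two bounds.

\begin{corollary}\label{cor:rate}
Consider equal agents with private measurements, $H=NH_0$ and $\D=\rho N\W$. Let $h=\delta=(cN)^{-11}$, with $c$ as in Theorem~\ref{thm:upper}. For fixed $\rho_0<1$, as $N\to\infty$,
\[
\ln T^*=N\I(\rho)+O(\ln N),
\]
uniformly over $0<\rho\le\rho_0$.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $\rho'=\rho+1/N$, and note that $N\I(\rho')\le N\I(\rho)+\artanh\rho'$.

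If $\beta_N\le1/2$, Theorem~\ref{thm:lower} gives $T^*\ge h/(8\beta_N)$, which is the lower bound. If $\beta_N>1/2$, then $N\I(\rho)=O(\ln N)$, and it suffices to bound $T^*$ below by a positive constant. Such a constant exists because $\tau/N$ is bounded and the body may start at rest at angle $\pi$.
\end{proof}

In this setting, $T^*$ is polynomially bounded in $N$ exactly when $\rho N=O(\sqrt{N\ln N})$. In units of one agent's capacity, the tolerable disturbance is therefore $N$ with a common measurement, of order $\sqrt{N\ln N}$ with private measurements, private coins and polynomial time, and $1$ with private measurements and deterministic laws.

\section{Concluding Remarks}
We have shown that a common measurement does more than report the payload's state: it lets the agents make the same discrete decision. An approximately common measurement cannot do this once faults can mask one agent. In that case, no deterministic redesign without messages can improve the almost global objective of \cite{css} to a global one with bounded settling time. For a body that starts at rest, the proof of Theorem~\ref{thm:threshold} shows that two reliably shared bits repair the problem.

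Our lower bounds concern the worst case. They do not exclude convergence with an unbounded settling time, except under the hypothesis of Theorem~\ref{thm:det}(ii), and Theorem~\ref{thm:lower} uses a disturbance that reacts to the commands. Our controllers serve to show that the bounds are tight, and their constants are not practical. They also require each agent to know its wrench set about $P$, and the signaling step uses $H$.

It would be interesting to attain the same thresholds with unknown inertia and grasp points. Another question is the threshold for pointing a single body axis. The sphere is simply connected, so our loop argument does not apply there.

\appendix[Proofs of the Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:ctrl}]
Divide $H$ and all wrenches by $\mu$. Then $\mu=1$, and $B$, $|d|$, $\|H\|$ and $\|H^{-1}\|$ are all at most $\Lambda$. For $j\in\{0,1\}$, define
\[
s_j=\nu+\lambda(R^Tx,\ j\,p_v),\qquad V_j=\tfrac12s_j^THs_j .
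\]
By \eqref{eq:dyn}, we have $H\dot s_j=\sum_iw_i+d+r_j$, where
\[
r_j=-C(\nu)+\lambda H(v-\omega\times R^Tx,\ j\,\dot p_v).
\]

\emph{Basic estimates.} We first work up to the first exit from the region $\mathcal K=\{|x|\le\Lambda^3,\ |\nu|\le\Lambda^{-1}\}$. There, \eqref{eq:C} and \eqref{eq:quat} give
\[
|r_j|\le2\Lambda^{-1}+\Lambda^{-4}(\Lambda^3+2)\le\tfrac12,\qquad|\dot s_j|\le3\Lambda^2 .
\]
At a sampling time, $|\hat R_i^T\hat x_i-R^Tx|\le\delta(1+\Lambda^3)$. Hence $|\hat s_i-s_0|\le2\delta+\lambda$ for every agent, and $|\hat s_i-s_1|\le2\delta$ for an agent that agrees with $p$. During the period, $s_j$ moves by at most $3\Lambda^2h$. Throughout the period, we thus have
\[
|\hat s_i-s_0|\le a_0:=2\lambda
\]
for every agent, and
\[
|\hat s_i-s_1|\le a_1:=4\Lambda^{-9}
\]
for every agreeing agent.

Let $b_i=\max_{w\in\W_i}|w|$. Since $\hat s_i^Tw_i=-\psi_i(\hat s_i)$ and $\psi_i$ is $b_i$-Lipschitz, every $s$ satisfies
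\[
s^Tw_i\le-\psi_i(s)+2b_i|s-\hat s_i| .
\]
For $j=0$, we apply this to all agents and use \eqref{eq:margin}. For $j=1$ and $t\in[t_b,t_c)$, we apply it to the decisive set, bound the other terms by $s_1^Tw_i\le\psi_i(s_1)$, and use \eqref{eq:decisive}. In both cases, almost everywhere,
\[
\dot V_j\le-\tfrac12|s_j|+2\Lambda a_j .
\]
The quantity $n=\sqrt{2V_j}$ lies between $|s_j|/\sqrt\Lambda$ and $\sqrt\Lambda|s_j|$. Whenever $n\ge8\Lambda^{3/2}a_j$, we get $\dot V_j\le-|s_j|/4$, and so $\dot n\le-1/(4\sqrt\Lambda)$. It follows that, for $t\ge t'$ in the relevant interval,
\begin{equation}
|s_j(t)|\le\max\big\{\Lambda|s_j(t')|-\tfrac14(t-t'),\ 8\Lambda^2a_j\big\}. \label{eq:reach}
\end{equation}

\emph{Boundedness.} Since $|s_0(t_a)|\le2\lambda$, \eqref{eq:reach} gives $|s_0|\le16\Lambda^2\lambda$. We also have $|\dot x+\lambda x|\le|s_j|$ for either $j$. Hence $|x|\le16\Lambda^2$ and $|\nu|\le32\Lambda^{-2}$. These bounds lie strictly inside $\mathcal K$, so the state never leaves $\mathcal K$.

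In particular, $p$ moves by at most $h/2$ in one period. Each $\hat p_i$ is within $\delta/2$ of $\pm p$ when it is computed, so continuing preserves agreement. This proves (i).

\emph{Convergence.} We have $|s_1(t_b)|\le17\Lambda^{-2}$, so \eqref{eq:reach} gives $|s_1|\le32\Lambda^{-7}$ on $[t_b+1,t_c]$. Let $\varphi=\arccos p_0$. By \eqref{eq:quat},
\[
\varphi(t_b+1)\le\arccos(-0.9)+0.005<2.7.
\]
For $0<\varphi\le2.7$ we have $|p_v|=\sin\varphi\ge\varphi/8$, and therefore
\[
\dot\varphi=\frac{p_v^T\omega}{2\sin\varphi}\le\frac{-\lambda\sin\varphi+|s_1|}2\le-\frac{\lambda}{16}\varphi+16\Lambda^{-7}.
\]
The right side is negative at $\varphi=2.7$, so $\varphi$ stays below that value. With $u=t-t_b-1$, we obtain
\begin{align*}
\varphi(t)&\le2.7\,e^{-\lambda u/16}+256\Lambda^{-3},\\
|x(t)|&\le\Lambda^3e^{-\lambda u}+32\Lambda^{-3}.
\end{align*}
For $t\ge t_b+\Lambda^6$ we have $\lambda u\ge\Lambda^2/2$. Since $\Lambda\ge100$, each of $2\varphi$, $|x|$ and $|\nu|$ is then at most $1/\Lambda\le\varepsilon$. This proves (ii).
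\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\|\cdot\|_\W$ be the norm whose unit ball is $\W$, and let $Z=\sum_i(X_i-\frac\rho\theta\E X_i)$. For $|u|\le1$, convexity gives
\[
e^{\theta u}\le\cosh\theta+u\sinh\theta=(1+\rho u)\cosh\theta .
\]
If $\ell$ lies in the dual unit ball, then $|\ell^TX_i|\le1$, and so
\[
\E\,e^{\theta\ell^TX_i}\le e^{\rho\,\ell^T\E X_i}\cosh\theta .
\]
By independence, $\E\,e^{\theta\ell^TZ}\le\cosh^N\theta$.

Put $\alpha=1/(1+N\rho\theta)$, and take a maximal $\alpha$-separated subset of the dual unit ball, in the dual norm. By comparing volumes, it has at most $(1+2/\alpha)^6$ points. By maximality, one of its points satisfies $\ell^TZ\ge(1-\alpha)\|Z\|_\W$. Markov's inequality and a union bound now give
\[
\Pr[\|Z\|_\W>\rho N]\le(1+2/\alpha)^6e^{-(1-\alpha)N\rho\theta}\cosh^N\theta .
\]
This is at most $\beta_N$, since $\alpha N\rho\theta\le1$ and $\I(\rho)=\rho\theta-\ln\cosh\theta$.
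\end{proof}

\end{document}
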